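# Limited failures, limited loss: A one-step proof of the Bayes-risk performance bound for POMDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partially observable Markov decision process; Bayes risk; Performance bounds

## Abstract

An agent that usually chooses nearly optimal actions should earn nearly optimal value. The main performance theorem of Doshi-Velez, Pineau and Roy quantifies this for POMDPs by comparing the agent with a two-state Markov chain. That comparison treats the optimal reward as constant over time. Without some such restriction the theorem is false, as a problem with two states shows.

In this work, we prove a corrected bound from a single scalar inequality. It holds in every discounted POMDP, and it gives the published bound, with the same constants, in the setting that the original argument covers and beyond. We also determine the exact worst-case value in terms of the initial and the largest optimal value.

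## 1. Introduction

A Partially Observable Markov Decision Process (POMDP) describes an agent that must act without seeing the state of the world. Doshi-Velez, Pineau and Roy [1], extending [2], study an agent that does not know the model either. It estimates the risk of each action from sampled models and consults an expert when every action looks too risky. Because the estimates are random, each decision has some chance of failing.

Their main guarantee [1, Theorem 6.4] concerns any agent whose action, at each step, is within $\xi$ of optimal with probability $1-\delta$. It compares the agent's value $V'$ with the optimal value $V^*$:

$$
V' \;\ge\; \eta\Big(V^*-\frac{\xi}{1-\gamma}\Big)+(1-\eta)\frac{R_{\min}}{1-\gamma},
\qquad
\eta=\frac{(1-\delta)(1-\gamma)}{1-\gamma(1-\delta)}. \tag{1}
$$

The printed statement says "probability $\delta$", but its proof uses $1-\delta$. It also prints a strict inequality, which we treat in Section 3.2.

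**As a statement about all POMDPs, Eq. (1) is false, so we cannot prove it as printed.** Proposition 4.1 gives counterexamples for all $\gamma,\delta\in(0,1)$ and all $\xi\ge0$. A failure can forfeit the value available when it occurs, and this may exceed the value available at the start.

In this work, we show that Eq. (1) holds in general once $(1-\eta)(U-V^*)$ is subtracted from its right side (Theorem 3.2). Here $U$ is the largest optimal value the agent can reach before failing. The extra term vanishes in the constant-reward setting of the original proof (Corollary 3.3). Our proof takes one Bellman step and relies on no other result. The remaining sections explain where the hypothesis comes from and why the correction is needed.

## 2. The POMDP model

We consider finite sets of states, actions and observations, a discount $\gamma\in[0,1)$, and a model that is either fixed or drawn once from a prior. A policy query and the expert's action that follows it count as one action. Rewards, net of any query cost, are bounded and at least $R_{\min}$. Every discounted return is therefore at least $V_{\min}=R_{\min}/(1-\gamma)$.

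A history $h$ lists the past actions, observations and query answers. We consider only histories of positive probability. Let $r(h,a)$ be the expected reward of action $a$ after $h$, and let $h'$ be the next history. Write $V'(h)$ for the agent's expected discounted return from $h$ and $V^*(h)$ for the optimal one. The action values are

$$
\begin{aligned}
Q'(h,a)&=r(h,a)+\gamma\,E[V'(h')\mid h,a],\\
Q^*(h,a)&=r(h,a)+\gamma\,E[V^*(h')\mid h,a].
\end{aligned} \tag{2}
$$

The value $V'(h)$ is the average of $Q'(h,a)$ over the agent's choice of $a$. Without arguments, $V'$ and $V^*$ refer to the empty history.

The *loss* of an action is $L(h,a)=V^*(h)-Q^*(h,a)$. An action is *good* if its loss is at most $\xi$, and a history is *clean* if all its actions were good. Let $U$ be the supremum of $V^*(h)$ over clean histories.

**Assumption 2.1.** Given any clean history, the next action is good with probability at least $1-\delta$.

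This is the hypothesis of [1], with the probability conditional on the past as in their Markov chain. We require it only until the first failure.

Our lower bounds never use the optimality of $V^*$. Any bounded function of the history can serve as the benchmark $V^*$, with $Q^*$ defined by Eq. (2). The bounds thus apply to the optimal value of the true model, to the Bayes-optimal value, and to the posterior mean of the models' optimal values.

## 3. Performance bounds

We first check that sampling can supply Assumption 2.1. We then pass from one action to the whole run. Section 3.2 can be read independently of Section 3.1.

### 3.1. Loss of one action

Let $b_m$ be the belief over states under model $m$, and let $V_m^*$ and $Q_m^*$ be that model's optimal value functions. In this subsection the benchmark is $V^*(h)=E[V_m^*(b_m)\mid h]$, and the expert acts optimally for the true model. Let $A$ be the set of domain (non-query) actions, and suppose their rewards in all models lie in one interval of length $\Delta$. The following is a version of the sampling argument in [1, Section 6.1.1].

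**Lemma 3.1.** *At each step, let the agent draw $n$ independent models from its posterior. For each model and each $a\in A$, it computes $\ell_m(a)=V_m^*(b_m)-Q_m^*(b_m,a)$ to within $\epsilon_0$, and it averages over the models. It takes the action of least average if that average is at most $c$, and otherwise asks a query at cost $c$. If*

$$
n\ge \frac{\Delta^2}{2(1-\gamma)^2\epsilon^2}\log\frac{|A|}{\delta},
$$

*then Assumption 2.1 holds with $\xi=c+\epsilon_0+\epsilon$.*

**Proof.** Averaging each model's Bellman equation over the posterior shows that a domain action has loss $E[\ell_m(a)\mid h]$ and that a query has loss $c$.

Hoeffding's inequality [3] states that the mean of $n$ independent variables in $[0,B]$ falls more than $\epsilon$ below its expectation with probability at most $e^{-2n\epsilon^2/B^2}$. Apply it with $B=\Delta/(1-\gamma)$ and take a union bound over $A$. With probability at least $1-\delta$, no domain action's loss exceeds its computed average by more than $\epsilon_0+\epsilon$. On this event the chosen action is good. □

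### 3.2. Loss over the whole run

**Theorem 3.2.** *Under Assumption 2.1, every clean history satisfies*

$$
V^*(h)-V'(h)\;\le\;\eta\,\frac{\xi}{1-\gamma}+(1-\eta)(U-V_{\min}). \tag{3}
$$

*In particular,*

$$
V'\;\ge\;\eta\Big(V^*-\frac{\xi}{1-\gamma}\Big)+(1-\eta)\frac{R_{\min}}{1-\gamma}-(1-\eta)(U-V^*). \tag{4}
$$

**Proof.** Let $G$ be the supremum of $V^*(h)-V'(h)$ over clean histories. It is finite because both functions are bounded. At a clean history, every action satisfies
$$V^*(h)-Q'(h,a)\le U-V_{\min}.$$
A good action leads to another clean history, so by Eq. (2) it also satisfies
$$V^*(h)-Q'(h,a)=L(h,a)+\gamma\,E[V^*(h')-V'(h')\mid h,a]\le \xi+\gamma G.$$
Average over the agent's action, using the second bound on probability mass $1-\delta$ and the first on the remaining mass $\delta$. Taking the supremum over $h$ gives

$$
G\le(1-\delta)(\xi+\gamma G)+\delta\,(U-V_{\min}). \tag{5}
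$$

Solving for $G$ gives Eq. (3), since $1-\eta=\delta/(1-\gamma(1-\delta))$. □

We now recover the published bound.

**Corollary 3.3.** *Eq. (1) holds in each of the following cases.*

1. *Assumption 2.1 holds, and no clean history has a larger optimal value than the empty history.*
2. *As in the proof in [1], $V^*=R/(1-\gamma)$ for a constant $R$. At each step until the first failure, the agent's action earns at least $R-\xi$ in expectation, except with conditional probability at most $\delta$. Here a failure is an action that earns less.*

**Proof.** In the first case $U=V^*$. In the second, use the constant benchmark $V^*(h)=R/(1-\gamma)$. Then $L(h,a)=R-r(h,a)$, so Assumption 2.1 holds, and again $U=V^*$. In both cases Eq. (4) is Eq. (1). □

Finally, we consider strictness. Suppose that $\delta<1$ and that "within $\xi$" means $L(h,a)<\xi$. The averaging step then puts each $V^*(h)-V'(h)$ strictly below the right side of Eq. (5). By the bound on $G$, that side is at most the right side of Eq. (3), so all our conclusions become strict. If a loss of exactly $\xi$ is allowed, equality can occur in Eq. (1), as Theorem 4.2 shows.

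## 4. Necessity of the correction

We first show that Eq. (1) fails when rewards are delayed. We then find the best guarantee that can be stated in terms of $V^*$ and $U$.

### 4.1. Example with delayed rewards

**Proposition 4.1.** *Let $\gamma,\delta\in(0,1)$ and $\xi\ge0$. There is a finite, known, fully observed problem in which an agent takes an optimal action with probability $1-\delta$ after every history, yet violates Eq. (1).*

**Proof.** Choose $k$ with $(1-\delta)^k<\eta$. There are two actions, *right* and *wrong*. A step pays $\rho>0$ if its action and the preceding $k-1$ actions were all *right*, and pays $R_{\min}=0$ otherwise. The state is the current run of *right* actions, capped at $k-1$ and initially $0$.

Always playing *right* is optimal, so $V^*=\rho\gamma^{k-1}/(1-\gamma)$. Let the agent play *right* independently with probability $1-\delta$. It collects each of the optimal policy's rewards with probability $(1-\delta)^k$, so $V'=(1-\delta)^kV^*$. For large $\rho$, this is less than $\eta\,(V^*-\xi/(1-\gamma))$. □

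For illustration, take $\gamma=\delta=1/2$, $k=2$, $\rho=1$ and $\xi=1/20$. The problem has two states, with $V^*=1$ and $\eta=1/3$. Eq. (1) promises $V'\ge 3/10$, but $V'=1/4$. Since $\delta=1-\delta$, the example applies whichever probability the printed hypothesis intends. Since the model is known, the three benchmarks named in Section 2 coincide.

The proposition concerns the theorem as stated, for all agents meeting its hypothesis. It makes no claim about the experiments in [1].

### 4.2. The exact worst case

Subtract $R_{\min}$ from all rewards and $V_{\min}$ from all values. This leaves losses unchanged and makes $R_{\min}=0$. Put

$$
w=V^*-\frac{\xi}{1-\gamma},\qquad W=U-\frac{\xi}{1-\gamma},\qquad
B_n(x)=(1-\delta)^n\big(x-\gamma^n(1-\eta)W\big).
$$

Eq. (1) now reads $V'\ge\eta w$, which is trivial for $w\le0$. Eq. (4) reads $V'\ge B_0(w)$.

**Theorem 4.2.** *Let $\gamma,\delta\in(0,1)$ and $\xi\ge0$. Under Assumption 2.1, $V'\ge B_n(w)$ for every integer $n\ge0$. For all $0<w\le W$, some finite, fully observed problem and some agent satisfying the assumption attain $V'=\max_n B_n(w)$. This maximum equals $\eta w$ if $w=W$ and is smaller otherwise.*

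**Proof.** We take the three claims in turn.

1. **Lower bound.** Let $w(h)=V^*(h)-\xi/(1-\gamma)$. We show by induction that $V'(h)\ge B_n(w(h))$ at every clean history. The case $n=0$ is Eq. (3). A good action satisfies $r(h,a)+\gamma E[w(h')\mid h,a]\ge w(h)$. Since $r(h,a)\ge0$, the induction hypothesis gives
$$
Q'(h,a)\ge r(h,a)+\gamma E[B_n(w(h'))\mid h,a]\ge(1-\delta)^n\big(w(h)-\gamma^{n+1}(1-\eta)W\big).
$$
Using this on mass $1-\delta$, and $Q'\ge0$ on the rest, gives $V'(h)\ge B_{n+1}(w(h))$.

2. **Attainment.** Choose $n\ge1$ with $\gamma^nW<w\le\gamma^{n-1}W$. Take states $0,\dots,n$, starting at $0$, together with an absorbing state of reward $0$. Define the nonnegative numbers
$$
x_i=0\ \ (i<n-1),\qquad x_{n-1}=\gamma^{1-n}w-\gamma W,\qquad x_n=(1-\gamma)W.
$$
In state $i$, two actions lead to $\min(i+1,n)$ and pay $x_i+\xi$ and $x_i$ respectively. A third pays $0$ and leads to the absorbing state. The first action is optimal, and the second has loss $\xi$. The optimal value less $\xi/(1-\gamma)$ is $\gamma^{-i}w\le W$ in state $i<n$ and is $W$ in state $n$, as required.

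   Let the agent take the second action with probability $1-\delta$ and the third otherwise. Its value $v$ in state $n$ solves $v=(1-\delta)(x_n+\gamma v)$, so $v=\eta W$. Hence
$$
V'=(1-\delta)^n\gamma^{n-1}(x_{n-1}+\gamma\eta W)=B_n(w).
$$
By the lower bound, this is the maximum over all indices.

3. **Comparison.** For this $n$, the ratio $B_n(x)/x$ is strictly increasing in $x>0$. At $x=\gamma^{n-1}W$ it equals
$$
(1-\delta)^n\big(1-\gamma(1-\eta)\big)=(1-\delta)^{n-1}\eta.
$$
Thus $B_n(w)\le\eta w$, with equality exactly when $n=1$ and $w=W$. □

Apart from the trivial range $w\le0$, then, $U=V^*$ is the only condition on the pair $(V^*,U)$ that guarantees Eq. (1).

## 5. Related work

The constant $\eta$, and the idea of giving up all reward above $R_{\min}$ after a failure, come from Doshi-Velez, Pineau and Roy [1,2]. Their argument replaces the agent by a two-state chain, solves a linear system for the two values, and averages over the first transition. The replacement is not justified there, and it is the step that fails when rewards vary over time. Eq. (5) is derived for the agent's own process, so it needs neither the chain nor a comparison with it.

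Bounding a worst-case value gap in terms of itself is a standard technique, used for example by Singh and Yee [4]. Kearns, Mansour and Ng [5] treat essentially Assumption 2.1 for fully observed problems. They obtain a loss of order $(\xi+\delta V_{\max})/(1-\gamma)$, where $V_{\max}$ bounds the values. The performance difference identity of Kakade and Langford [6] gives a bound of the same form. These bounds have the denominator $1-\gamma$ in place of $1-\gamma(1-\delta)$, so they do not yield $\eta$.

The closest later result we know is the tight simulation lemma of Lobel and Parr [7], which compares one policy in two models. It has a denominator of the sharper form and is attained by a two-state chain of the same kind. Its proof bounds the overlap of two state distributions by induction on time and then sums a series. They credit related machinery to Jiang, Singh and Tewari [8]. We obtain the sharper denominator within the classical recursion, by recursing only on the mass $1-\delta$. Splitting off probability mass in this way is familiar from coupling arguments.

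The problem in Proposition 4.1 is a version of the combination lock, or reset chain, that is standard in work on exploration [9]. We are not aware of an earlier correction to Eq. (1) or an earlier statement of Theorem 4.2.

## 6. Discussion and conclusion

The corrected performance bound rests on two facts: a good action costs at most $\xi$ plus the discounted worst gap, and any action costs at most $U-V_{\min}$. Their weighted average gives the published guarantee when $U=V^*$. When $U>V^*$, the published guarantee is trivial or can fail, and Theorem 4.2 gives its exact replacement.

Lemma 3.1 assumes fresh, independent posterior samples, so it does not cover the correlated and reused samples in the implementation of [1]. We have also not addressed that paper's separate results on the number of policy queries (Theorems 6.5 and 6.6).
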